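# Quantized saturation of the consensus rate in periodic, persistently excited graph networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the effect of a large gain on single-integrator consensus over a connected undirected graph with $n\ge3$ agents. The edge weights are nonnegative, locally integrable, periodic, and persistently exciting on a spanning tree. We prove that the exact convergence rate has a limit, possibly infinite, as the gain tends to infinity, and that this limit depends only on when the weights vanish. Measured per period, the possible limits are quantized. For every such graph they form a countable compact set homeomorphic to the ordinal $\omega^{\omega^{n-3}}+1$, and this set is well ordered exactly for paths and the triangle. A finite limit requires that the period split into finitely many intervals, on each of which the active edges fail to connect the agents. This condition is sufficient for all such weights if and only if the graph is a path or $n$ is prime. The rate is nondecreasing in the gain for all such weights if and only if the graph is a path.

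## I. Introduction

Consensus protocols drive a group of communicating agents to a common value. On a fixed network, doubling the feedback gain doubles the speed of agreement. When links drop out and return, the effect of the gain is much less clear.

Consider the protocol
$$\dot x=-k\,D(\mathcal G)W(t)D(\mathcal G)^\top x, \tag{1}$$
where $D(\mathcal G)$ is an incidence matrix, $k>0$ is the gain, and the diagonal matrix $W(t)$ holds the edge weights $w_e(t)=g_e^2(t)$. In [1], Chowdhury and Sukumar bound the convergence rate of (1) from below when the weights of a spanning tree are persistently exciting. From a simulation with periodic weights, they report that the rate first increases with $k$ and then saturates. Their bound tends to zero like $1/k$, so it cannot locate the saturation level. We ask whether such a level always exists, and **which numbers can occur as saturation levels**.

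In [2], Chitour, Mason and Prandi determine, in each fixed dimension, the order of the worst decay rate of persistently excited gradient flows. That rate also vanishes at high gain, but it concerns a class of signals, whereas here the signal is fixed. Masuda, Klemm and Eguíluz [3] show that long-lasting pairwise interactions slow diffusion relative to the aggregate network. For piecewise constant weights such as theirs, the high-gain limit is plainly a product of projections. Benaïm et al. [4] study fast migration in periodic population models by Tikhonov's theorem. We make no assumption on regularity, dwell time or frozen-time stability, so links may switch infinitely often in one period.

The work closest to our question on finiteness concerns finite-time gossip. Shi et al. [5] show that pairwise averaging on a complete graph can reach exact consensus precisely when $n$ is a power of two. Liu et al. [6] construct finite-time schemes from suitably chosen smaller cliques whenever $n$ is composite. Our obstruction for prime $n$ is the divisibility argument of this literature. The new part is the converse on a prescribed graph: for composite $n$, four averaging steps over proper connected sets suffice on every connected graph other than a path. Paths are also exceptional in the water transport problem of Häggström and Hirscher [7]. To our knowledge, neither the existence of the limit for general weights nor the structure of the set of levels has been established before.

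Section II collects terminology and the classical results we use. Section III contains the theorems and their proofs. Section IV gives exact examples, and Section V concludes.

## II. Preliminaries

### A. Graph theory terminology

Unless stated otherwise, $\mathcal G=(V,E)$ is a connected simple graph with $n\ge3$ vertices. Put
$$J=\tfrac1n\mathbf 1\mathbf 1^\top,\qquad H=\mathbf 1^\perp,\qquad c=\cos(\pi/n).$$
For a doubly stochastic matrix $M$, let $r(M)$ be the spectral radius of its restriction to $H$.

A nonempty set $A\subseteq V$ is *connected* if the induced graph $\mathcal G[A]$ is connected. The orthogonal projection $P_A$ replaces the coordinates in $A$ by their mean and leaves the others unchanged. If $L_A$ is the Laplacian of $\mathcal G[A]$, padded with zeros, then $e^{-sL_A}\to P_A$ exponentially fast as $s\to\infty$.

A *word* is a finite sequence $(A_1,\dots,A_N)$ of connected sets, and its *product* is $P_{A_N}\cdots P_{A_1}$. The countable set of all products, including the identity, is denoted by $\mathcal S(\mathcal G)$. A word is *linking* if the edges of the graphs $\mathcal G[A_j]$ together connect $V$. The product of a non-linking word fixes a nonconstant vector, so it has $r=1$.

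### B. Fundamental notions of system theory

All weights are nonnegative and locally integrable on $\mathbb R$. Write $L(t)=D(\mathcal G)W(t)D(\mathcal G)^\top$. The transition matrix $\Phi_k(t,s)$ of (1) is doubly stochastic for $t\ge s$. For a bounded interval $I$, let $\mathcal G_I$ be the graph on $V$ formed by the edges with $\int_Iw_e>0$. Let $P(I)$ be the product of the commuting projections $P_B$ over the components $B$ of $\mathcal G_I$.

**Definition II.1.** The signal $W$ is *admissible* if it is $T$-periodic and $\mathcal G_{[0,T]}$ is connected. It is *fragmented* if $[0,T]$ can be divided into finitely many intervals $I$ with each $\mathcal G_I$ disconnected.

For periodic weights, admissibility says exactly that the $g_e$ are persistently exciting on some spanning tree. By Floquet theory, the exact exponential rate of consensus is
$$\alpha(k)=-\frac1T\ln r\big(\Phi_k(T,0)\big).$$

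Every word gives smooth periodic signals. Divide $[0,T]$ into $N$ intervals. On the $j$th, give all edges of $\mathcal G[A_j]$ the same weight, the square of a smooth bump, with integral $\beta_j>0$. Give the other edges weight zero. For such a *signal of the word*,
$$\Phi_k(T,0)=e^{-k\beta_NL_{A_N}}\cdots e^{-k\beta_1L_{A_1}}=P_{A_N}\cdots P_{A_1}+O(e^{-\kappa k}) \tag{2}$$
for some $\kappa>0$. The signal is admissible if the word is linking, and fragmented if no $A_j$ equals $V$.

### C. Countable compact sets and words

Let $X$ be a nonempty countable compact metric space. Its derived set $X'$ is obtained by deleting the isolated points. Iterating, and intersecting at limit ordinals, gives the sets $X^{(\gamma)}$. The *rank* of $X$ is the largest $\gamma$ with $X^{(\gamma)}\neq\emptyset$. As usual, $\omega$ is the first infinite ordinal, and ordinals carry the order topology.

**Theorem II.1** (see [8], [9]). *Let $X,Y$ be nonempty countable compact subsets of a metric space.*

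1. *If $f$ is a continuous map from $X$ to a metric space, then $f(X)^{(\gamma)}\subseteq f(X^{(\gamma)})$.*
2. *The rank of $X\cup Y$ is the maximum of the two ranks, and the rank of $X\times Y$ is their natural (Hessenberg) sum. In particular, both operations preserve the property of having rank less than $\omega^j$.*
3. *If $\gamma\ge1$ and $X^{(\gamma)}$ is a single point, then $X$ is homeomorphic to $\omega^\gamma+1$.*

**Theorem II.2** (Higman [10]). *In any infinite sequence of words over a finite alphabet, some word is a subsequence of a later one.*

## III. Main Result

We begin with the existence of the limit.

**Theorem III.1.** *For any nonnegative locally integrable weights and any $t_0<t_1$, there is a division of $[t_0,t_1]$ into consecutive intervals $I_1,\dots,I_N$ such that*
$$\lim_{k\to\infty}\Phi_k(t_1,t_0)=P(I_N)\cdots P(I_1). \tag{3}$$
*The limit depends only on the sets $\{t:w_e(t)>0\}$, up to null sets. If $W$ is admissible, then $\alpha_\infty=\lim_{k\to\infty}\alpha(k)$ exists in $[-T^{-1}\ln c,\infty]$, and $e^{-T\alpha_\infty}$ is an algebraic number.*

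*Proof.* We need a contraction estimate that survives as $k\to\infty$. Like the arguments of [11], it follows sums of states over sets of agents. Write $x(A)=\sum_{i\in A}x_i$ and $s_j=\sin(\pi j/n)$, and define
$$\|x\|_*=\max_{\emptyset\ne A\subsetneq V}\frac{x(A)}{s_{|A|}},\qquad x\in H.$$
This is a norm, because $x(V\setminus A)=-x(A)$ and $s_j=s_{n-j}$. Let $\|M\|_*$ be the corresponding operator norm on $H$. The norm is invariant under permutations, so Birkhoff's theorem gives $\|M\|_*\le1$ for every doubly stochastic $M$.

**Lemma III.1.** *Let $n\ge2$. If the edges across every cut have total integrated weight at least $\mu$ on $[s,t]$, then*
$$\|\Phi_k(t,s)\|_*\le c+(1-c)e^{-2k\mu}.$$

*Proof.* Take a solution in $H$ with $\|x(s)\|_*=1$. Its norm is at most one at all later times. Fix $A$ with $0<|A|=j<n$ and put $f=x(A)$. For $i\in A$ and $l\notin A$,
$$x_i-x_l=2f-x(A\setminus\{i\})-x(A\cup\{l\})\ge2f-s_{j-1}-s_{j+1}=2(f-cs_j).$$
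If $w_A$ denotes the total weight across the cut, then almost everywhere
$$\dot f=-k\sum_{i\in A,\ l\notin A}w_{il}(x_i-x_l)\le-2kw_A\,(f-cs_j).$$
Since $f(s)\le s_j$, integration gives $f(t)-cs_j\le e^{-2k\mu}(1-c)s_j$. ∎

Call an interval $I$ *homogeneous* if it contains arbitrarily many non-overlapping subintervals $I'$ with $\mathcal G_{I'}=\mathcal G_I$. On such an interval, (1) decouples over the components $B$ of $\mathcal G_I$. Fix $m$ of the subintervals and a component with $|B|\ge2$. Apply Lemma III.1 to $B$ on each subinterval. It shows that the transition matrix over $I$, restricted to the zero-sum vectors on $B$, has norm at most $\cos^m(\pi/|B|)+o(1)$ as $k\to\infty$. Since $m$ is arbitrary, the transition matrix over $I$ converges to $P(I)$.

Now fix a time $t$. The graphs $\mathcal G_{[t,t+\varepsilon]}$ decrease as $\varepsilon\downarrow0$, so they coincide for all small $\varepsilon$. For any such $\varepsilon$, continuity of the integral gives $\varepsilon'\in(0,\varepsilon)$ with $\mathcal G_{[t+\varepsilon',t+\varepsilon]}=\mathcal G_{[t,t+\varepsilon]}$. Repeating this inside $[t,t+\varepsilon']$ shows that $[t,t+\varepsilon]$ is homogeneous. Likewise, $[t-\varepsilon,t]$ is homogeneous for all small $\varepsilon$.

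Consider the times $t\le t_1$ for which $[t_0,t]$ divides into finitely many homogeneous intervals. Their supremum exceeds $t_0$. It is attained, by the left-sided statement, and it equals $t_1$, by the right-sided one. This proves (3). The construction uses only the graphs $\mathcal G_I$, which gives the claim about dependence.

Finally, let $W$ be admissible and let $\Phi_\infty$ be the limit (3) on $[0,T]$. Continuity of the spectral radius gives
$$\boxed{\ \alpha_\infty=-\frac1T\ln r(\Phi_\infty)\ }$$
with $-\ln0=\infty$. Lemma III.1 gives $r(\Phi_\infty)\le c$. This number is algebraic because $\Phi_\infty$ has rational entries. ∎

**Note III.1.** By (2) and Lemma III.1, the product $M$ of any linking word satisfies
$$r(M)\le\|M\|_*\le c. \tag{4}$$

Let $\Sigma(\mathcal G)\subset(0,\infty]$ be the set of *saturation levels* $T\alpha_\infty$ of all admissible signals. Equations (2)–(4) give
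$$\Sigma(\mathcal G)=\{-\ln r(M):M\in\mathcal S(\mathcal G),\ r(M)<1\}. \tag{5}$$
In particular, every level is attained by smooth weights.

**Theorem III.2.** *For every connected graph with $n\ge3$ vertices, $\Sigma(\mathcal G)$ is countable and compact, and*
$$\Sigma(\mathcal G)^{(\omega^{n-3})}=\{\infty\}.$$
*Hence $\Sigma(\mathcal G)$ is homeomorphic to the ordinal $\omega^{\omega^{n-3}}+1$.*

*Proof.* We bound the rank from above and then from below. The upper bound cuts a product into pieces that use fewer projections, a device familiar from Amemiya and Ando [12].

**Lemma III.2.** *The set $\mathcal S=\mathcal S(\mathcal G)$ is compact, and $\mathcal S^{(\omega^{n-3})}\subseteq\{J\}$.*

*Proof.* We use induction on $n$, noting that a graph with at most two vertices has only finitely many products.

Let $\mathcal D$ be the set of products of non-linking words. It is a finite union, over the partitions of $V$ into at least two connected blocks $B$, of the sets of block diagonal matrices $\prod_B\mathcal S(\mathcal G[B])$. Each factor is finite or, by induction, compact of rank at most $\omega^{|B|-3}$. By Theorem II.1, $\mathcal D$ is compact of rank less than $\omega^{n-3}$. The same holds for the set $\mathcal D_m\subseteq\mathcal S$ of products of $2m$ elements of $\mathcal D$, which is a continuous image of a Cartesian power.

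Let $M\in\mathcal S$ satisfy $\|M\|_*>c^m$, and choose a word for $M$. Since $M\ne J$, no letter is $V$, so the projection of each letter lies in $\mathcal D$. Cut the word successively into shortest linking segments, leaving a non-linking remainder. By (4), there are fewer than $m$ linking segments. Each is a non-linking word followed by one letter. As $\mathcal D$ contains the identity, we obtain
$$\{M\in\mathcal S:\|M\|_*>c^m\}\subseteq\mathcal D_m. \tag{6}$$

By (6), a sequence in $\mathcal S$ either converges to $J$ or has a subsequence in a single $\mathcal D_m$. Thus $\mathcal S$ is compact. Also by (6), each $M\neq J$ has a neighbourhood in $\mathcal S$ contained in some $\mathcal D_m$. Membership of a derived set is a local property, so $M\notin\mathcal S^{(\omega^{n-3})}$. ∎

**Lemma III.3.** *The set $r(\mathcal S)$ contains a compact set $X$ with $0\in X^{(\omega^{n-3})}$.*

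*Proof.* Number the vertices so that every $V_m=\{1,\dots,m\}$ is connected. Let $\delta_i$ be the $i$th coordinate vector, put $Q_m=P_{V_m}$, and for $m\ge2$ set
$$h_m=\frac{\delta_1+\dots+\delta_{m-1}-(m-1)\delta_m}{\sqrt{m(m-1)}}.$$
Then $Q_mh_m=0$ and $Q_{m-1}=Q_m+h_mh_m^\top$. Let $\mathcal S_m$ be the set of products of words whose letters lie in $V_m$. It is compact by Lemma III.2, or finite if $m=2$. Every $M\in\mathcal S_m$ satisfies $MQ_m=Q_mM=Q_m$, so
$$Q_{m-1}MQ_{m-1}=Q_m+(h_m^\top Mh_m)\,h_mh_m^\top. \tag{7}$$
Define
$$X_m=\{\xi\in[0,1]:Q_m+\xi h_mh_m^\top\in\mathcal S_m\}.$$
This set is compact, contains $0$, and is closed under multiplication. Since $Q_n=J$, we have $X_n\subseteq r(\mathcal S)$.

We first place an affine copy of $X_m$ inside $X_{m+1}$, for $2\le m<n$. Choose an edge $\{i,m+1\}$ with $i\le m$, and put $F=P_{\{i,m+1\}}$ and $z=Fh_{m+1}$. The vector $\sqrt{m(m+1)}\,z$ equals $(1-m)/2$ at $i$ and $m+1$, equals $1$ on the rest of $V_m$, and vanishes elsewhere. Therefore
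$$a_m:=\|Q_mz\|_2^2=\Big(\frac{m-1}{2m}\Big)^2,\qquad b_m:=(h_m^\top z)^2=\frac{m+1}{4m}\,(h_m)_i^2.$$
Here $0<a_m<1$ and $b_m>0$. For $\xi\in X_m$, apply (7) at index $m+1$ to $M=F(Q_m+\xi h_mh_m^\top)F$. This gives
$$a_m+b_mX_m\subseteq X_{m+1}. \tag{8}$$

We now show by induction that $0\in X_m^{(\omega^{m-3})}$ for $3\le m\le n$. For $m=3$, the powers of $a_2$ lie in $X_3$ and decrease to $0$.

Assume the claim for $m$, and write $\gamma=\omega^{m-3}$, $a=a_m$ and $Y=X_{m+1}$. By (8), $a\in Y^{(\gamma)}$. Multiplication by a positive element of $Y$ is a homeomorphism of $\mathbb R$ that maps $Y$ into itself, so it maps each derived set of $Y$ into itself. Hence, if $a^j\in Y^{(\gamma\cdot j)}$, then
$$a^j(a+b_mX_m)\subseteq Y^{(\gamma\cdot j)}.$$
Taking the $\gamma$th derived set of both sides gives $a^{j+1}\in Y^{(\gamma\cdot(j+1))}$. Thus $a^j\in Y^{(\gamma\cdot j)}$ for all $j\ge1$. These sets are closed and decreasing, and $a^j\to0$, so
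$$0\in\bigcap_jY^{(\gamma\cdot j)}=Y^{(\gamma\cdot\omega)}=Y^{(\omega^{m-2})}.$$
This completes the induction, and we take $X=X_n$. ∎

By the two lemmas and Theorem II.1(1), $r(\mathcal S)$ is compact and its $\omega^{n-3}$th derived set is $\{0\}$. By (4), the point $1$ is isolated in $r(\mathcal S)$. The theorem now follows from (5) and Theorem II.1(3). ∎

We next decide when the level is finite, and when it is approached monotonically.

**Theorem III.3.** *Let $\mathcal G$ be connected with $n\ge3$ vertices.*

1. *An admissible signal that is not fragmented has $\alpha_\infty=\infty$.*
2. *If $\mathcal G$ is a path or $n$ is prime, then every fragmented admissible signal has $\alpha_\infty<\infty$.*
3. *If $\mathcal G$ is not a path and $n$ is composite, then some smooth fragmented admissible signal with four phases per period has $\liminf_{k\to\infty}\alpha(k)/k>0$.*
4. *If $\mathcal G$ is a path, then $\alpha$ is nondecreasing for every admissible signal. Otherwise, $\alpha(1)/\alpha_\infty$ is unbounded over the smooth admissible signals with $\alpha_\infty<\infty$.*

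*Proof.* We prepare one tool for paths and one for the other graphs. The first is a form of the censoring and comparison inequalities of Peres and Winkler [13] and Fill and Kahn [14].

**Lemma III.4.** *Let $\mathcal G$ be the path $1,\dots,n$, let $K=\{x\in H:x_1\ge\dots\ge x_n\}$, and fix $y\in K$ with distinct entries.*

*(a) For connected $A$ and $x,z\in K$, we have $P_Ax\in K$ and $z^\top P_Ax\le z^\top x$. If $A\ne V$ and $x\ne0$, then $P_Ax\neq0$.*

*(b) If $M$ is doubly stochastic and $MK\subseteq K$, then $r(M)=\lim_j(y^\top M^jy)^{1/j}$.*

*Proof.* Averaging over consecutive indices preserves the order, and
$$z^\top x-z^\top P_Ax=\frac1{|A|}\sum_{i,j\in A,\ i<j}(z_i-z_j)(x_i-x_j)\ge0.$$
If $A\ne V$ and $P_Ax=0$, then $x_1=0$ or $x_n=0$. For $x\in K$, either equality forces $x=0$. This proves (a).

The displayed identity with $A=V$ gives $y^\top x>0$ on $K\setminus\{0\}$. Hence $\|x\|_2\le Cy^\top x$ on $K$ for some $C$. Choose $\varepsilon>0$ such that $y\pm\varepsilon x\in K$ for all unit vectors $x\in H$. Then
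$$2\varepsilon\|M^jx\|_2\le\|M^j(y+\varepsilon x)\|_2+\|M^j(y-\varepsilon x)\|_2\le2C\,y^\top M^jy.$$
So $y^\top M^jy$ is comparable to the norm of $M^j$ on $H$, and Gelfand's formula gives (b). ∎

For the second tool, call $v$ *removable* if $V\setminus\{v\}$ is connected, and put $\hat v=\delta_v-\mathbf 1/n$. Then $P_{V\setminus\{v\}}=J+\frac n{n-1}\hat v\hat v^\top$. For removable $u,v$ and doubly stochastic $M$, it follows that
$$P_{V\setminus\{u\}}MP_{V\setminus\{v\}}=J+\Big(\frac n{n-1}\Big)^2\Big(M_{uv}-\frac1n\Big)\hat u\hat v^\top. \tag{9}$$
If $u\ne v$, then $\hat v^\top\hat u=-1/n$, so
$$r\big(P_{V\setminus\{u\}}MP_{V\setminus\{v\}}\big)=\frac{|nM_{uv}-1|}{(n-1)^2}. \tag{10}$$
A connected graph that is neither a path nor a cycle has a vertex of degree at least three. It therefore has a spanning tree with at least three leaves, all of which are removable.

*Part 1.* If $W$ is not fragmented, then some $\mathcal G_{I_j}$ in (3) is connected. Thus $P(I_j)=J$ and $\Phi_\infty=J$.

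*Part 2.* Apply Theorem III.1 on each interval of the fragmentation. This writes $\Phi_\infty$ as a product of projections $P_A$ with $A\neq V$. If $\alpha_\infty=\infty$, then $\Phi_\infty$ is nilpotent on $H$, so $\Phi_\infty^{\,n-1}=J$. On a path, this contradicts Lemma III.4(a). If $n$ is prime, the entries of $\Phi_\infty^{\,n-1}$ have denominators coprime to $n$, so they cannot equal $1/n$.

*Part 3.* It suffices to find removable vertices $u,v$ and connected proper subsets $A\ni v$ and $B\ni u$ with
$$n\,|A\cap B|=|A|\,|B|. \tag{11}$$
Indeed, then $(P_BP_A)_{uv}=|A\cap B|/(|A||B|)=1/n$. By (9), the word $(V\setminus\{v\},A,B,V\setminus\{u\})$ has product $J$. It is therefore linking, and (2) gives $T\alpha(k)\ge\kappa k-O(1)$.

Write $n=pq$ with $p,q\ge2$. Since $(p-2)(q-2)\ge0$,
$$p+q-2\le n/2. \tag{12}$$
On the cycle $1,\dots,n$, take $A=\{1,\dots,p\}$, $B=\{p,\dots,p+q-1\}$ and $u=v=p$.

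Otherwise, take a spanning tree with at least three leaves. Its diameter is at most $n-2$. Root it at a centre, so that every vertex has depth less than $n/2$, and order the children of each vertex. Let $u$ be the leftmost leaf, $v$ the rightmost leaf, and $\ell$ a third leaf.

List the vertices other than $\ell$ in post-order (each subtree is completed before the next is begun, and a vertex follows its descendants). Do this once from left to right and once from right to left. Let $U_1$ consist of the first $p-1$ vertices of the first list, and $U_2$ of the first $q-1$ vertices of the second. Then $u\in U_1$ and $v\in U_2$.

Suppose that $z\in U_1\cap U_2$. Every listed vertex that is not a proper ancestor of $z$ occurs no later than $z$ in at least one list. Hence
$$p+q-2\ge|U_1\cup U_2|+1\ge n-\operatorname{depth}(z)>n/2,$$
contrary to (12). So $U_1$ and $U_2$ are disjoint. Set
$$A=V\setminus(U_1\cup\{\ell\}),\qquad B=V\setminus(U_2\cup\{\ell\}).$$
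Both sets are closed under taking ancestors, so they are connected. Moreover, $v\in A$, $u\in B$, and
$$|A|=p(q-1),\qquad|B|=q(p-1),\qquad|A\cap B|=(p-1)(q-1).$$
This proves (11).

*Part 4.* On a path, let $w_i$ be the weight of $\{i,i+1\}$, with $w_0=w_n=0$. The edge states $\eta_i=x_i-x_{i+1}$ satisfy
$$\dot\eta_i=k(w_{i-1}\eta_{i-1}-2w_i\eta_i+w_{i+1}\eta_{i+1}).$$
The off-diagonal coefficients are nonnegative, so $\Phi_k(t,s)$ preserves $K$. So does its transpose, which is a transition matrix of the time-reversed signal. Also, $z^\top L(t)x\ge0$ for $x,z\in K$. Therefore
$$\frac{\partial}{\partial k}\,y^\top\Phi_k(jT,0)y=-\int_0^{jT}\big(\Phi_k(jT,t)^\top y\big)^\top L(t)\,\Phi_k(t,0)y\,dt\le0.$$
By Lemma III.4(b), $\alpha$ is nondecreasing.

If $\mathcal G$ is not a path, it has distinct removable vertices $u,v$ joined by a path whose vertex set $A$ is not $V$. On a cycle take two neighbours, and otherwise take two leaves of the spanning tree above. As $s$ goes from $0$ to $\infty$, the entry $(e^{-sL_A})_{uv}$ goes from $0$ to $1/|A|>1/n$. It therefore equals $1/n$ at some $s=\tau>0$.

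Take a signal of the linking word $(V\setminus\{v\},A,V\setminus\{u\})$ with integrals $(\beta,\tau,\beta)$. By (9), $\Phi_1(T,0)\to J$ as $\beta\to\infty$, so $\alpha(1)\to\infty$. On the other hand, (10) gives
$$e^{-T\alpha_\infty}=\frac{n-|A|}{|A|(n-1)^2}>0$$
for every $\beta$. ∎

The same two tools decide when the homeomorphism of Theorem III.2 can be chosen to preserve order.

**Corollary III.1.** *For a connected graph with $n\ge3$ vertices, $\Sigma(\mathcal G)$ is well ordered if and only if $\mathcal G$ is a path or the triangle. Its order type is then $\omega^{\omega^{n-3}}+1$.*

*Proof.* Let $\mathcal G$ be a path and let $M_1,M_2\in\mathcal S(\mathcal G)$. Both $M_1^\top y$ and $M_2y$ lie in $K$, so Lemma III.4(a) gives
$$y^\top M_1P_AM_2y\le y^\top M_1M_2y.$$
If one word is a subsequence of another, the same is true of their $j$-fold repetitions. By Lemma III.4(b), the longer word then has the smaller or equal value of $r$. Theorem II.2 now excludes a strictly decreasing infinite sequence in $\Sigma(\mathcal G)$.

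Next let $n=3$. On the plane $H$, the edge projections are orthogonal projections onto lines that meet at $60^\circ$. Consider a linking word without the letter $V$. Deleting singletons and merging cyclically adjacent equal letters leaves $r$ unchanged. If $m\ge2$ letters remain, the product has rank one on $H$, and its trace there has modulus $2^{-m}$. Hence
$$\Sigma(\text{triangle})=\{m\ln2:m\ge2\}\cup\{\infty\}, \tag{13}$$
which is well ordered.

In these cases $\Sigma(\mathcal G)$ is order isomorphic to an interval of ordinals $[0,\theta]$, with $\infty$ corresponding to $\theta$. By compactness, the isomorphism is a homeomorphism. For $\gamma\ge1$, the $\gamma$th derived set of $[0,\theta]$ consists of its nonzero elements of the form $\omega^\gamma\cdot\zeta$. Theorem III.2 therefore forces $\theta=\omega^{\omega^{n-3}}$.

Finally, suppose that $n\ge4$ and $\mathcal G$ is not a path. Choose $u,v,A$ as in Part 4, but with $3\le|A|<n$; on a cycle, use three consecutive vertices. Let $M$ be the product of the edge projections along the chosen path from $v$ to $u$. By (4), applied to that path, $M^j\to P_A$. By Lemma III.4(a), applied to the same path, $M^j\delta_v$ is nonincreasing and nonconstant along it. Thus $(M^j)_{uv}<1/|A|$ for every $j$, while $(M^j)_{uv}\to1/|A|>1/n$. By (5) and (10), we obtain levels that converge to a finite level strictly from above. So $\Sigma(\mathcal G)$ is not well ordered. ∎

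## IV. Examples

The following values are exact.

*Short paths.* On the path with three agents, only even $m$ occur in (13). Thus any admissible weights, however irregular, have $T\alpha_\infty\in\{\ln4,\,2\ln4,\,3\ln4,\dots,\infty\}$. On the path with four agents, (8) gives $a_2+b_2=1/4\in X_3$, with $a_3=1/9$ and $b_3=2/9$. The numbers
$$\ln9-\ln(1+2\cdot4^{-j}),\qquad j\ge1,$$
are therefore levels, and they increase to the level $\ln9$. The set of all finite levels has order type $\omega^\omega$.

*The network of [1].* This network has four agents and the edges
$$e_1=\{1,2\},\quad e_2=\{2,3\},\quad e_3=\{3,4\},\quad e_4=\{2,4\},\quad e_5=\{1,3\}.$$
Activate them one at a time in this order. Then $\Phi_\infty$ maps $H$ onto the line spanned by $z=(1,-1,1,-1)^\top$, and $\Phi_\infty z=-z/8$. The rate saturates at $(3\ln2)/T$, whatever the shapes of the pulses. Now exchange the first two pulses. Since $P_{e_5}P_{e_4}P_{e_3}P_{e_1}=J$, the rate grows linearly with $k$.

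The weights simulated in [1] are gated by square waves. If these waves switch on together, as the formula given there suggests, then the signal is not fragmented. In that case Theorem III.3(1) gives $\alpha_\infty=\infty$, so the flattening reported there does not persist at all gains.

## V. Concluding Remarks

For periodic, persistently exciting weights, the consensus rate of (1) always has a high-gain limit, and the on-off pattern of the links determines it. The topological type of the set of levels depends only on the number of agents, and it determines that number. Among admissible signals, the rate always rises monotonically only on paths, and fragmentation always forces a finite level only on paths and on networks of prime size.

The limit (3) holds without periodicity, but our statements about rates require it. We have not determined the smallest element of $\Sigma(\mathcal G)$ for a general graph, beyond the lower bound $-\ln\cos(\pi/n)$. We have also not determined, for a given graph, the least size of connected clusters that permits an unbounded rate.
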